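# The Cost of Evaluating a Convex Gap Function for Variational Inequalities, With and Without Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for monotone variational inequalities are judged by a convex gap function. In convex minimization and zero-sum games, the gap of a given point can be estimated with a dimension-free number of operator queries. We ask what this costs for a general monotone operator in dimension $d$, when we may choose *any* gap function that is compatible in the sense of Bach and Levy. A gap function has order $p$ if its $p$-th root dominates the usual weak gap up to a constant. For the best choice of order $p$, estimating this root to a small accuracy $\epsilon$ takes $\epsilon^{-\Theta(d/p)}$ exact queries, up to polynomial factors, and $\epsilon^{-\Theta(\sqrt d+d/p)}$ noisy queries. Polynomial cost is therefore attainable with exact queries precisely when $p=\Omega(d)$, and is never attainable with noise. The upper bounds come from a new gap function built from resolvents.

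## 1 Introduction

Let $\mathcal K\subset\mathbb R^d$ be compact and convex, and let $F:\mathcal K\to\mathbb R^d$ be monotone. The associated variational inequality asks for $x^*\in\mathcal K$ such that
$$F(x^*)\cdot(x^*-x)\le 0\qquad\forall x\in\mathcal K.\tag{1}$$
Bach and Levy (2019) gave a universal algorithm for this problem. They measure its error by a *compatible gap function*, a convex criterion that generalizes suboptimality in minimization and the duality gap in zero-sum games. Their guarantees hold for all such functions at once.

In those two special cases the criterion can also be computed at any proposed point. For a general operator the standard choice is the weak gap,
$$W_F(x):=\max_{y\in\mathcal K}F(y)\cdot(x-y).$$
This is a non-concave maximization, and grid search solves it with $\epsilon^{-O(d)}$ queries. The strong gap $\max_yF(x)\cdot(x-y)$ needs only one query, but it is not convex in $x$.

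The definition of Bach and Levy leaves room for many other choices. *Is there a compatible gap function that is both informative and cheap to evaluate?* We measure informativeness by the exponent $p$ in an error bound $W_F\lesssim\mathrm{DualGap}^{1/p}$, and we obtain the following answers.

- We construct a compatible gap function whose $p$-th root can be estimated within $\epsilon$ using $\epsilon^{-O(d/p)}\,\mathrm{poly}(d/\epsilon)$ exact queries.
- No compatible gap function improves the exponent $d/p$ by more than a constant factor. In particular, every one that reduces to suboptimality on convex minimization problems costs $\epsilon^{-\Omega(d)}$.
- With noisy queries the optimal exponent is $\Theta(\sqrt d+d/p)$.

The construction rests on the fact that a convex function can be inserted between two resolvent residuals taken at different scales. The lower bound passes through a sequence of convex minimization problems, each joined to the next by a monotone operator that is hard to distinguish from either.

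**Related work.** The cost of *finding* a point with small gap is well understood (Nemirovski, 2004; Juditsky et al., 2011). Universal methods were developed further by Ene and Nguyen (2022) and Chakraborty et al. (2026). Accuracy certificates (Nemirovski et al., 2010) bound the gap of an algorithm's own output, but do not evaluate a fixed convex function at arbitrary points. Greenberg and Loizou (2026) note that their numerical values of the weak gap may be only local maxima.

Convex reformulations of monotone problems go back to Auslender (1976), Krauss (1985) and Fitzpatrick (1988). Juditsky and Nemirovski (2021) obtain tractable ones for operators given by a conic description. The merit function of Fukushima (1992) is cheap but in general not convex. We know of no published query bounds for evaluating an arbitrary convex gap function of a black-box operator.

Our construction uses the zonoid regions of Koshevoy and Mosler (1997). We evaluate it by random walks for approximately convex functions, following Applegate and Kannan (1991) and Belloni et al. (2015). Hiding a feature of an instance in a random location is a classical lower-bound device (Nemirovski and Yudin, 1983).

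## 2 Gap Functions and Their Evaluation

**Preliminaries.** Norms are Euclidean, $\mathbb B$ is the unit ball, and $d\ge2$. The set $\mathcal K\subseteq\mathbb B$ is known. We write $\mathcal F$ for the class of monotone, $1$-Lipschitz operators on $\mathcal K$ with $\|F\|\le1$. The function $W_F$ is convex and $1$-Lipschitz on $\mathbb R^d$. On $\mathcal K$ it takes values in $[0,2]$ and, by Minty's lemma, vanishes exactly at the solutions of (1). The letters $c,C$ denote positive absolute constants, which we do not optimize.

### 2.1 Gap rules

**Definition 2.1** (Bach and Levy, 2019). Let $\Delta:\mathcal K\times\mathcal K\to\mathbb R$ and $\mathrm{DualGap}(x):=\max_y\Delta(x,y)$. The function $\Delta$ is *compatible* with $F$ if it is convex in $x$, satisfies $\Delta(x,y)\le F(x)\cdot(x-y)$, and $\mathrm{DualGap}$ vanishes exactly at the solutions of (1).

In particular, $\mathrm{DualGap}$ is convex and at most $2\|F(x)\|$.

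**Definition 2.2.** A *gap rule* assigns to each $F\in\mathcal F$ a compatible gap function with $\mathrm{DualGap}_F\ge0$. It has *order* $p\ge1$ with constant $A\ge1$ if, for all $F\in\mathcal F$ and $x\in\mathcal K$,
$$W_F(x)\le A\,E_F(x),\qquad\text{where }E_F(x):=\mathrm{DualGap}_F(x)^{1/p}.\tag2$$
An *$\epsilon$-evaluator* is a randomized algorithm that receives $x$, queries $F$ at most $Q$ times, and returns $E_F(x)$ within $\epsilon$ with probability at least $2/3$.

We count only queries. Accuracy is measured on $E_F$ because this is the error that the gap certifies. Otherwise a rule could be made easy simply by raising it to a high power.

### 2.2 Convex optimization and zero-sum games

The classical gap functions are $f(x)-f(y)$ for minimization and $\varphi(u,v')-\varphi(u',v)$ for games. Both are skew-symmetric. Any skew-symmetric compatible $\Delta$ satisfies
$$\Delta(x,y)=-\Delta(y,x)\ge F(y)\cdot(x-y),$$
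so it has order $1$ with $A=1$.

In both classical cases one can compute approximate best responses by convex minimization, and then integrate $F$ along the segments that lead to them. This takes $\mathrm{poly}(1/\epsilon)$ queries in any dimension, even with noise.

## 3 An Optimal Gap Rule

This section treats exact queries. We describe the rule, state matching bounds, and outline the lower bound in Section 3.3. Complete proofs are in the appendix.

### 3.1 Resolvent residuals

For $z\in\mathbb R^d$ and $\lambda\in(0,1]$, let $J_\lambda(z)$ be the solution of the variational inequality on $\mathcal K$ with operator $y\mapsto F(y)+\lambda(y-z)$. Put $u_\lambda(z):=z-J_\lambda(z)$.

**Lemma 3.1.** *The map $u_\lambda$ is $1$-Lipschitz, and:*

1. *$\lambda\|u_\lambda(x)\|^2\le W_F(x)$ for $x\in\mathcal K$.*
2. *$W_F(z)\le3\|u_\lambda(z)\|$ for $z\in\mathbb R^d$.*
3. *For $0<\theta\le1/2$ and all $z,z'$,*
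$$\|u_{\theta\lambda}(z')\|^2+\theta\|z'-z\|^2\ge\|u_\lambda(z)\|^2+2u_\lambda(z)\cdot(z'-z).$$

Part 1 is a form of an inequality of Carlier (2023). Part 3 is a subgradient inequality that holds at the price of one change of scale.

### 3.2 The construction

Fix an integer $k\ge1$. For $\theta\in(0,1/16]$ set $w:=(\theta/10)^{1/k}$ and
$$h_j(z):=\|u_{\theta^j}(z)\|^2+\theta(1+\|z\|^2),\qquad \phi:=\frac{\sum_{j=0}^{k-1}w^jh_j}{\sum_{j=0}^{k-1}w^j}.$$
Let $\pi$ be the measure on $\Omega:=2\mathbb B$ with density $(9\sqrt\theta/\phi)^d/\mathrm{vol}(\mathbb B)$. Let $Z_\theta$ be the set of barycenters of the probability measures $\mu\le\pi$. This set is convex, and hence so is the function
$$\Gamma(x):=\sup_{\theta\in\{16^{-i}:\,i\ge1\}}\ \frac\theta2\,\mathrm{dist}(x,Z_\theta).$$

**Lemma 3.2.**

1. *On $\Omega$, the function $\phi$ is $7$-Lipschitz with values in $[\theta,10]$, and $\phi\le f\le\phi/w$ for some convex $f$.*
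2. *$\{x\in\mathcal K:W_F(x)\le\theta^k\}\subseteq Z_\theta\subseteq\{z:W_F(z)\le27\theta^{1/4}\}$.*
3. *On $\mathcal K$, we have $(W_F/58)^5\le\Gamma\le\min\{1,W_F^{1/k}\}$.*

**Lemma 3.3.** *Let $g:\mathbb R^d\to[0,\infty)$ be convex. Suppose that on $\mathcal K$ it satisfies $g\le W_F$ and has the same zeros as $W_F$. Then $g$ is the $\mathrm{DualGap}$ of a gap function compatible with $F$.*

For every $p\ge5k$, the choice
$$\mathrm{DualGap}_F:=\Gamma^{p/5}\tag3$$
is therefore a gap rule of order $p$ with constant $58$, and $E_F=\Gamma^{1/5}$.

> **Algorithm 1: Evaluating rule (3)**
>
> **Input:** a point $x$, an accuracy $\epsilon$, and the integer $k$.
>
> For each $\theta=16^{-i}\ge\epsilon^5$:
> 1. Obtain values of $\phi$ by solving $k$ regularized variational inequalities.
> 2. Obtain values of the support function $S$ of $Z_\theta$ by Monte Carlo integration.
> 3. Estimate $\mathrm{dist}(x,Z_\theta)=\max_{\|v\|\le1}\{v\cdot x-S(v)\}$ by a number $D_\theta\ge0$.
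>
> **Output:** $(\max_\theta\theta D_\theta/2)^{1/5}$.

**Intuition.** The function $\phi$ is cheap to compute, but it is convex only up to the factor $1/w$. Taking barycenters restores exact convexity. The density involves the $d$-th power of $\phi$ so that a small ball around a good point outweighs all the bad points together. This power also raises the convexity defect to $w^{-d}$, which governs the cost of sampling.

**Guarantees.**

**Theorem 3.1.** *For every $\mathcal K$ and $p\ge1$, there is a gap rule of order $p$ with constant $58$ that has, for every $\epsilon\le1/2$, an $\epsilon$-evaluator with*
$$Q\le\epsilon^{-Cd/p}\,(d/\epsilon)^C.$$

**Theorem 3.2.** *Let $\mathcal K=\mathbb B$, $d\ge400p$ and $\epsilon\le(42Ad)^{-56}$. Every $\epsilon$-evaluator of every gap rule of order $p$ with constant $A$ has*
$$Q\ge2^{-62p}\,\epsilon^{-cd/p}.$$
*This remains true if (2) is required only for gradients of convex functions.*

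Letting $\epsilon\to0$ shows that $\mathrm{poly}(d/\epsilon)$ queries can suffice if and only if $p=\Omega(d)$. The case $p=1$ covers the weak gap, all skew-symmetric rules, and all rules that equal $f(x)-\min f$ on gradients.

### 3.3 Proof Sketch of Theorem 3.2

We build a binary tree of depth $k\asymp p$. Each node carries a convex minimization problem and a point, and this point is the midpoint of the points of its two children. The root has weak gap $\epsilon^{O(1)}$, and the gradient at the marked point shrinks by a factor $\epsilon^{c}$ per level.

For each internal node we construct a single monotone operator. To an evaluator started at the node's point it looks like the node's problem. To one started at a child's point it looks like that child's problem. Convexity of the gap for this operator forces some child to have a certified error almost as large as its parent's. Repeating the argument leads to a leaf, where the error must be tiny.

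Each level uses its own block of about $d/k$ coordinates. Detecting the substitution amounts to a search in that block, which costs $\epsilon^{-\Omega(d/k)}$ queries.

## 4 Stochastic Setting

**Setting.** A query at $y$ now returns a vector $\tilde F(y)$ with $\|\tilde F(y)\|\le2$, whose conditional mean given the past is $F(y)$. An evaluator must succeed for every such oracle.

**Theorem 4.1.** *For every $\mathcal K$ and $p\ge1$, there is a gap rule of order $p$ with constant $58$ that has, for every $\epsilon\le1/2$, a noisy $\epsilon$-evaluator with $Q\le\epsilon^{-C(\sqrt d+d/p)}$.*

**Theorem 4.2.** *Let $\mathcal K=\mathbb B$, $d\ge C$, $p\ge1$ and $\epsilon\le(42Ad)^{-56}$. Every noisy $\epsilon$-evaluator of every gap rule of order $p$ with constant $A$ has $Q\ge\epsilon^{-c(\sqrt d+d/p)}$.*

### 4.1 Proof Sketch of Theorems 4.1 and 4.2

Algorithm 1 uses regularization as small as $\epsilon^{O(k)}$. With noise, each resolvent then costs a further $\epsilon^{-O(k)}$ queries. The total exponent $k+d/k$ is smallest at $k\asymp\sqrt d$.

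For the lower bound we stop the tree at depth $k\asymp\sqrt d$. Noise makes each leaf hard to distinguish from a problem that its point solves exactly.

## 5 Conclusion

We have determined, up to constants in the exponent, how the strength of a compatible gap function trades off against the cost of evaluating it. General monotone operators differ sharply from zero-sum games in this respect, although the two are solved at the same worst-case rates. Questions that remain include (a) the sharp constants in the exponents, (b) whether the factor $2^{-62p}$ in Theorem 3.2 can be removed, and (c) which intermediate classes of operators admit dimension-free evaluation.

---

**Appendix description.** Appendix A proves the results of Section 3, and Appendix B those of Section 4. Appendix C proves the integration lemma used by both upper bounds.

## A Proofs for the Deterministic Setting (Section 3)

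### A.1 Proof of Lemma 3.1

Write $J=J_\lambda(z)$ and $u=z-J$. By definition,
$$F(J)\cdot(J-y)\le\lambda u\cdot(J-y)\qquad\forall y\in\mathcal K.\tag4$$
If $z\in\mathcal K$, taking $y=z$ gives $F(J)\cdot(z-J)\ge\lambda\|u\|^2$, which proves part 1. For part 2, monotonicity and (4) give
$$F(y)\cdot(z-y)\le\|u\|+F(J)\cdot(J-y)\le3\|u\|.$$

Now let $0<\theta\le1$, $u'=u_{\theta\lambda}(z')$, $e=z'-z$ and $v=u'-u$. Add (4) to its counterpart for $J_{\theta\lambda}(z')$ and use monotonicity. This gives $(\theta u'-u)\cdot(e-v)\ge0$, that is,
$$(1-\theta)\,u\cdot(e-v)\le\theta\,v\cdot(e-v).$$
For $\theta=1$ we obtain $\|v\|\le\|e\|$. For $\theta\le1/2$, the bound $v\cdot(e-v)\le\|e\|^2/4$ yields
$$2u\cdot e\le2u\cdot v+\theta\|e\|^2\le\|u'\|^2-\|u\|^2+\theta\|e\|^2.\qquad\square$$

### A.2 Proof of Lemma 3.2

**Part 1.** On $\Omega$ we have $\|u_\lambda\|\le3$. Hence each $h_j$ is $7$-Lipschitz with values in $[\theta,10]$, and so is $\phi$. Lemma 3.1(3) gives
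$$h_{j+1}(z')\ge h_j(z)+2\big(u_{\theta^j}(z)+\theta z\big)\cdot(z'-z).$$
The supremum of the right side over $z$ is a convex function $f_j(z')$ with $h_j\le f_j\le h_{j+1}$. Let $f$ be the average of $f_0,\dots,f_{k-1}$ with weights $w^j$. Then $f\ge\phi$. Since $w^kh_k\le\theta\le h_0$,
$$w\sum_{j<k}w^jf_j\le\sum_{j=1}^kw^jh_j\le\sum_{j<k}w^jh_j,$$
so $wf\le\phi$.

**Part 2.** Let $x\in\mathcal K$ with $W_F(x)\le\theta^k$. Lemma 3.1(1) gives $\|u_{\theta^j}(x)\|\le\sqrt\theta$ for $j<k$. On the ball of radius $\sqrt\theta$ around $x$ we thus have $\phi\le4\theta+5\theta$. The density of $\pi$ on that ball is at least $\theta^{-d/2}/\mathrm{vol}(\mathbb B)$. So $\pi$ dominates the uniform distribution on the ball, and $x\in Z_\theta$.

Conversely, a probability measure $\mu\le\pi$ satisfies
$$\mu(\phi>t)\le\min\{1,(18\sqrt\theta/t)^d\}\le\min\{1,18\sqrt\theta/t\}.$$
Integrating gives $\int\sqrt\phi\,d\mu\le2\sqrt{18}\,\theta^{1/4}\le9\theta^{1/4}$. By Lemma 3.1(2), $W_F\le3\sqrt\phi$. Jensen's inequality now bounds $W_F$ at the barycenter of $\mu$ by $27\theta^{1/4}$.

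**Part 3.** Each $Z_\theta$ contains a solution of (1), so $\mathrm{dist}(x,Z_\theta)\le2$. The term of $\Gamma$ indexed by $\theta$ is therefore at most $\theta$, and it vanishes unless $W_F(x)>\theta^k$. This proves the upper bound.

If $W:=W_F(x)>0$, choose $r=2^{-i}\in(W/58,W/29]$ and $\theta=r^4$. Since $W_F$ is $1$-Lipschitz, $\mathrm{dist}(x,Z_\theta)\ge W-27r\ge2r$. Hence $\Gamma(x)\ge r^5$. $\square$

### A.3 Proof of Lemma 3.3

Let $\Delta(x,y)$ be the supremum of $\ell(x)$ over the affine functions $\ell$ that satisfy
$$\ell(z)\le\min\{g(z),\,F(z)\cdot(z-y)\}\qquad\forall z\in\mathcal K.$$
This function is finite, convex in $x$, and at most $\min\{g(x),F(x)\cdot(x-y)\}$. It remains to find, for each $x$, a point $y$ with $\Delta(x,y)=g(x)$.

Let $\ell$ be an affine function supporting $g$ at $x$, so that $\ell\le W_F$ on $\mathcal K$. The minimax theorem gives a probability measure $\mu$ on $\mathcal K$ with
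$$\ell(z)\le\int F(y)\cdot(z-y)\,d\mu(y)\qquad\forall z\in\mathcal K.$$
By monotonicity, the right side is at most $F(z)\cdot(z-\bar y)$, where $\bar y$ is the barycenter of $\mu$. Thus $\Delta(x,\bar y)\ge\ell(x)=g(x)$. $\square$

### A.4 Proof of Theorem 3.1

For $p<5$ take $\Delta(x,y)=F(y)\cdot(x-y)$. It is $3$-Lipschitz in $y$, so a net of $\epsilon^{-O(d)}$ points determines $W_F(x)$ within $\epsilon^5$. This determines $W_F(x)^{1/p}$ within $\epsilon$.

For $p\ge5$ take rule (3) with $k=\min\{\lfloor p/5\rfloor,d\}$. It suffices to estimate $\Gamma(x)$ within $\eta:=\epsilon^5$. Terms with $\theta<\eta$ may be dropped, so we need $O(\log(1/\eta))$ distances, each within $\eta$. We use the following lemma, proved in Appendix C.

**Lemma A.1.** *Let $\psi:\Omega\to[1/\Lambda,\Lambda]$ be $\Lambda$-Lipschitz, and suppose $\psi\le f\le\kappa\psi$ for some convex $f$. Then $\int_\Omega\psi^{-d}$ can be estimated within a factor $1\pm\xi$, with probability $1-\zeta$, from*
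$$n=\kappa^{2d}\,\mathrm{poly}\big(d,\Lambda,1/\xi,\log(1/\zeta)\big)$$
*values of $\psi$. These values may have errors of size $(\xi\zeta/(nd\Lambda))^C$.*

**Support function.** For $\|v\|\le1$ let $t(s):=\pi\{z:v\cdot z\ge s\}$. Then
$$S(v)=-2+\int_{-2}^2\min\{1,t(s)\}\,ds.$$
Indeed, every probability measure $\mu\le\pi$ has $\mu(v\cdot z\ge s)\le\min\{1,t(s)\}$. For $v\ne0$, the restriction of $\pi$ to the half-space $\{v\cdot z\ge s_0\}$ of mass one attains equality for all $s$.

Define $\tilde t(s)$ as the total mass of $\pi$ after replacing $\phi$ by
$$\psi(z):=\phi(z)+18\xi^{-2}(s-v\cdot z)_+,\qquad 0<\xi\le1.$$
Then $t(s)\le\tilde t(s)\le t(s-\xi)+\xi$. By Lemma 3.2(1), Lemma A.1 applies to $\psi$ with $\kappa=1/w$ and $\Lambda=\mathrm{poly}(1/\theta,1/\xi)$. Since $\tilde t$ is monotone, a Riemann sum with $O(1/\xi)$ terms gives $S(v)$ within $O(\xi)$. By homogeneity, the same holds for $\|v\|\le2$.

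**Distance.** The function $\Psi(v)=v\cdot x-S(v)$ is concave and $3$-Lipschitz. For $e$ uniform on the unit sphere, $(d/\rho)\Psi(v+\rho e)e$ is an unbiased gradient of the average of $\Psi$ over $v+\rho\mathbb B$ (Flaxman et al., 2005). With our approximate values, $T$ steps of projected stochastic gradient ascent on $\mathbb B$ have expected suboptimality
$$O\big(\rho+d\xi/\rho+d/(\rho\sqrt T)\big).$$
Choose $\rho,\xi,1/T$ and $\zeta$ to be suitable powers of $\eta/d$. By Markov's inequality and a union bound, all the distances are found within $\eta$ with probability at least $0.9$.

Since $1/w\le(10/\eta)^{1/k}$, the whole procedure needs at most
$$n_k:=\epsilon^{-Cd/k}(dk/\epsilon)^C\tag5$$
values $J_\lambda(z)$, with $z\in\Omega$ and $\lambda\ge\eta^k$, each to precision $n_k^{-C}$.

**Resolvents.** Let $G(y)=F(y)+\lambda(y-z)$ and $J=J_\lambda(z)$. The operator $G$ is $2$-Lipschitz and bounded by $4$. Therefore
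$$\lambda\|y-J\|^2\le G(y)\cdot(y-J)\le\max_{y'\in\mathcal K}G(y)\cdot(y-y')\le8\|y-J\|.\tag6$$
Run the center-of-gravity method in the affine hull of $\mathcal K$, keeping $\{y':G(y)\cdot(y-y')\ge0\}$ after a query at $y$. As long as all queries are farther than $\tau$ from $J$, the set $J+\frac{\lambda\tau^2}8(\mathcal K-J)$ survives. By Grünbaum's inequality, each cut removes at least a $1/e$ fraction of the volume. So one of the first $O(d\log(8/(\lambda\tau^2)))$ queries lies within $\tau$ of $J$.

The query with the smallest value of the maximum in (6) is then within $\sqrt{8\tau/\lambda}$ of $J$. Each resolvent thus costs $\mathrm{poly}(d,k,\log(1/\epsilon))$ queries, and (5) gives the theorem. $\square$

### A.5 Proof of Theorem 3.2

We first prove a statement that is also used in Appendix B. For a compact convex set $P$ with projection $\Pi_P$, write $F_P:=\frac14(I-\Pi_P)$.

**Proposition A.1.** *Let $\mathcal K=\mathbb B$. Let $k,m\ge1$ be integers with $7km\le d$, and let $N\ge40d$ be even. Suppose that a gap rule has an $\epsilon$-evaluator with*
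$$Q<2^{-k}(N/4)^{m/2}/18.\tag7$$
*Then there are a compact convex set $P\subseteq\mathbb B$, points $x,x'\in P$, and gradients of convex functions $F,F'\in\mathcal F$ such that*
$$W_F(x)\ge N^{-54},\qquad\sup_{\mathbb B}\|F'-F_P\|\le\tfrac14N^{-k},\qquad E_F(x)\le E_{F'}(x')+4k\epsilon.$$

*Proof.* **Step 1: one block.** Consider words of length $m$ over the $N$-th roots of unity. Let $\mathcal S$ be a maximal set of words that is closed under negation and whose distinct members differ in more than $m/2$ places. By maximality, the Hamming balls of radius $m/2$ around $\mathcal S$ cover all words. Each has at most $2^mN^{m/2}$ elements, so $|\mathcal S|\ge(N/4)^{m/2}$. Note also that distinct roots of unity are at least $4/N$ apart.

Let $\mathbb D\subset\mathbb C$ be the closed unit disc, and multiply vectors coordinatewise. A *point* is a pair $V=(s,y)\in\mathcal S\times(2\mathbb D)^m$. A *line* is a pair $L=(a,b)\in\mathbb D^m\times\mathbb D^m$. Set
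$$X(s,y):=(s,\ y,\ \bar sy,\ \|y\|^2)\in\mathbb R^{6m+1},$$
and let $P_0$ be the convex hull of these vectors, each of which has norm at most $5m$. Expanding the squares shows that
$$\sigma_L(X(s',y')):=\|y'-as'-b\|^2,\qquad\sigma_V(X(s',y')):=\|s'-s\|^2+\|y'-y\|^2$$
define affine functions of $X$. They are nonnegative on $P_0$, and $\sigma_V\le20m$ there.

A line $L$ and a word $s$ determine two points $V^\pm=(\pm s,\,b\pm as)$. Their midpoint
$$X(L):=\tfrac12\big(X(V^+)+X(V^-)\big)=(0,\ b,\ a,\ \|a\|^2+\|b\|^2)$$
does not depend on $s$. Checking on the generators of $P_0$ gives
$$\sigma_L\le2\sigma_{V^\pm},\qquad\sigma_{V^+}+\sigma_{V^-}\ge4\qquad\text{on }P_0.\tag8$$
Put $\alpha:=N^{-5}$ and define three subsets of $P_0$:
$$R_0:=\{\sigma_{V^+}\ge\alpha,\ \sigma_{V^-}\ge\alpha\},\qquad R_\pm:=\{\sigma_L\ge\alpha\sigma_{V^\pm}\}.$$
On $R_-$, (8) gives $2\sigma_{V^+}\ge\alpha(4-\sigma_{V^+})$, and symmetrically on $R_+$. Hence
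$$\sigma_{V^\pm}\ge\alpha\quad\text{on }R_0\cup R_\mp.\tag9$$

**Step 2: these regions are hard to leave.** Draw $a,b,s$ independently and uniformly, and put $\zeta:=2(4/N)^{m/2}$. We make two claims about a vector $z\in P_0$, which may also depend on independent randomness.

*(i) If $z$ depends only on $L$, then $\Pr(z\notin R_0)\le\zeta$.*

Write $z$ as a convex combination of generators. If $\sigma_{V^\pm}(z)<\alpha\le8/N^2$, then the generators with word $\pm s$ carry more than half of the weight. At most one word can do so. The probability is therefore at most $2/|\mathcal S|\le\zeta$.

*(ii) If $z$ depends only on $V^+$, then $\Pr(z\notin R_+)\le\zeta$. The same holds for $V^-$ and $R_-$.*

Write $V^+=(s,y)$. The law of $(a,s,y)$ is at most $4^m$ times the law under which they are independent and uniform on $\mathbb D^m$, $\mathcal S$ and $(2\mathbb D)^m$. Work under the latter law, with $b=y-as$, and condition on $s,y,z$. At a generator,
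$$\sigma_L=\|(y'-y)-a(s'-s)\|^2.$$
Call the generator *bad* if $\sigma_L<2\alpha\sigma_{V^+}$ there. If $s'=s$, then $\sigma_L=\sigma_{V^+}$ and it is not bad. If $s'\ne s$, being bad implies $\sigma_L<N^{-4}$. This confines more than $m/2$ coordinates of $a$ to fixed discs of radius $1/(4N)$, an event of probability at most $(4N)^{-m}$.

If $z\notin R_+$, the bad generators contribute more than half of $\sigma_{V^+}(z)$. By Markov's inequality, this has probability at most $2(4N)^{-m}$. Multiplying by $4^m$ gives $2N^{-m}\le\zeta$.

**Step 3: a tree of convex problems.** Draw $k$ independent triples, giving $L_i$ and $V_i^\pm$ for $i\le k$. Let $P:=d^{-1}P_0^k$, padded with zero coordinates, so that $P\subseteq\mathbb B$. Write $z_i$ for the $i$-th block of $d\cdot z$.

Put $\delta:=N^{-13}$. For $0\le j\le k$ and $\nu\in\{+,-\}^j$, define
$$x_\nu:=d^{-1}\big(X(V_1^{\nu_1}),\dots,X(V_j^{\nu_j}),X(L_{j+1}),\dots,X(L_k)\big),$$
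$$\sigma_\nu(z):=\alpha\sum_{i\le j}\sigma_{V_i^{\nu_i}}(z_i)+\sum_{i>j}\sigma_{L_i}(z_i),\qquad q_\nu(z):=\tfrac12N^{-j}\big((j+1)\delta-\sigma_\nu(z)\big)_+^2.$$
Then $\sigma_\nu(x_\nu)=0$, and $x_\nu=\frac12(x_{\nu+}+x_{\nu-})$ for $j<k$. Reading off coefficients gives $\|\nabla\sigma_\nu\|\le d\sqrt{13km}\le d^2$, so $\|\nabla q_\nu\|\le N^{-j}$ on $P$.

Let
$$T_\nu(y):=\arg\min_{z\in P}\big\{q_\nu(z)+\tfrac12\|z-y\|^2\big\},\qquad F_\nu:=\tfrac14(I-T_\nu).$$
The operator $F_\nu$ is a multiple of the gradient of a Moreau envelope, and it belongs to $\mathcal F$. From $T_\nu(y)=\Pi_P\big(y-\nabla q_\nu(T_\nu(y))\big)$ we get $\|F_\nu-F_P\|\le N^{-j}/4$.

At the root, omit the index and put $r:=\|x-T(x)\|$. The function $q$ vanishes somewhere on $P$, because $\sigma_{L_1}\ge4$ at some generator. Since $x-T(x)$ is a subgradient at $T(x)$ of $q$ restricted to $P$, we have $q(T(x))\le2r$. Thus $\delta^2/2=q(x)\le3r$. Testing the weak gap at $y=(x+T(x))/2$, and using that $I-T$ is $1$-Lipschitz, gives
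$$W_F(x)\ge r^2/16\ge\delta^4/576\ge N^{-54}.$$

**Step 4: joining a node to its children.** Fix $\nu$ of length $j<k$, and write $\nu0:=\nu$. From now on, $R_0$ and $R_\pm$ denote the sets of $z\in P$ whose block $j+1$ lies in the corresponding region for triple $j+1$. By (9) and the definitions,
$$\sigma_{\nu\pm}\ge\alpha^2\ \text{ on }R_0\cup R_\mp,\qquad\sigma_\nu\ge\sigma_{\nu\pm}\ \text{ on }R_\pm.\tag{10}$$
Let $\mathcal N_P$ be the normal cone of $P$. We claim that the set
$$\mathcal G:=\bigcup_{t\in\{0,+,-\}}\big\{(z,\ \nabla q_{\nu t}(z)+n):\ z\in R_t,\ n\in\mathcal N_P(z)\big\}$$
is monotone.

The normal vectors contribute nonnegatively, and pairs with the same index are covered by convexity. Take $z\in R_t$ and $z'\in R_{t'}$ with $t\ne t'$. Write $\nabla q_{\nu t}(z)=-\gamma\nabla\sigma_{\nu t}$ and $\nabla q_{\nu t'}(z')=-\gamma'\nabla\sigma_{\nu t'}$, where $\gamma,\gamma'\ge0$ are the factors from the chain rule. We must show that
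$$\gamma\big(\sigma_{\nu t}(z')-\sigma_{\nu t}(z)\big)+\gamma'\big(\sigma_{\nu t'}(z)-\sigma_{\nu t'}(z')\big)\ge0.\tag{11}$$
By symmetry, assume $t'\ne0$. If $\gamma'>0$, then $\sigma_{\nu t'}(z')\le(k+1)\delta\le\alpha^2/2$. By (10), the second term is therefore at least $\gamma'\alpha^2/2$. If also $t\ne0$, the first term is nonnegative for the same reason.

It remains to treat the case where $t=0$ and the first term is negative. Then
$$0\le\sigma_{\nu t'}(z')\le\sigma_\nu(z')<\sigma_\nu(z)<(j+1)\delta.$$
The first term is at least $-N^{-j}k^2\delta^2$, and $\gamma'\ge N^{-j-1}\delta$. Since $k^2\delta\le\alpha^2/(2N)$, inequality (11) follows.

Extend $\mathcal G$ to a maximal monotone operator $M$. By Minty's theorem, $Y:=I-(I+M)^{-1}$ is everywhere defined, monotone and $1$-Lipschitz. The vector $v=\nabla q_{\nu+}(x_{\nu+})$ has norm at most $1$. It satisfies $Y(x_{\nu+}+v)=v$, because $x_{\nu+}\in R_+$. Hence $\|Y\|\le4$ on $\mathbb B$, and $\hat F_\nu:=Y/4$ belongs to $\mathcal F$. By construction,
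$$T_{\nu t}(y)\in R_t\quad\Longrightarrow\quad\hat F_\nu(y)=F_{\nu t}(y).\tag{12}$$

**Step 5: descending the tree.** For each internal node $\nu$, of length $j$, and each $t\in\{0,+,-\}$, run the evaluator on $(F_{\nu t},x_{\nu t})$. Call the run *exposed* if some query $y$ has $T_{\nu t}(y)\notin R_t$.

For $t=0$, the run and the map $T_{\nu t}$ depend on triple $j+1$ only through $L_{j+1}$. For $t=\pm$, they depend on it only through $V_{j+1}^\pm$. By Step 2, each run is exposed with probability at most $Q\zeta$. There are fewer than $3\cdot2^k$ runs, and (7) gives $3\cdot2^kQ\zeta<1/3$. We can therefore fix the triples so that every run is exposed with probability less than $1/3$ over the evaluator's random seed.

By (12), an unexposed run coincides with the run on $(\hat F_\nu,x_{\nu t})$ that uses the same seed. Each of the two fails with probability at most $1/3$, so for some seed they coincide and both succeed. Hence
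$$|E_{F_{\nu t}}(x_{\nu t})-E_{\hat F_\nu}(x_{\nu t})|\le2\epsilon.$$
Since $\mathrm{DualGap}_{\hat F_\nu}$ is convex, $E_{\hat F_\nu}(x_\nu)\le\max_\pm E_{\hat F_\nu}(x_{\nu\pm})$. It follows that
$$E_{F_\nu}(x_\nu)\le\max_\pm E_{F_{\nu\pm}}(x_{\nu\pm})+4\epsilon.$$
Take $(F,x)$ to be the root, and $(F',x')$ to be the leaf reached by always choosing a maximizing child. $\square$

**Conclusion.** Let $N$ be the largest even integer not exceeding $\epsilon^{-1/56}$. Then $N\ge40Ad$ and $N/16\ge\epsilon^{-1/224}$. Take $k=\lceil56p\rceil\le57p$ and $m=\lfloor d/(7k)\rfloor\ge1$, and suppose that (7) holds.

For the instances given by Proposition A.1, (2) yields $E_F(x)\ge N^{-55}$. Since $F_P(x')=0$, we also have $\mathrm{DualGap}_{F'}(x')\le2\|F'(x')\|\le N^{-k}$, so $E_{F'}(x')\le N^{-56}$. The proposition then gives $N^{-55}\le(4k+1)N^{-56}$, which is false. Therefore
$$Q\ge2^{-k}(N/4)^{m/2}/18\ge2^{-62p}\epsilon^{-cd/p}.\tag{13}$$
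Condition (2) was used only for the gradient $F$. $\square$

## B Proofs for the Stochastic Setting (Section 4)

### B.1 Proof of Theorem 4.1

For $p<5$, use the net from Appendix A.4 and average $\mathrm{poly}(d/\epsilon)$ queries at each of its points.

For $p\ge5$, take rule (3) with $k=\min\{\lfloor p/5\rfloor,\lceil\sqrt d\rceil\}$. Only the computation of resolvents changes. Iterate
$$y_{t+1}=\Pi_{\mathcal K}\Big(y_t-\frac{\tilde F(y_t)+\lambda(y_t-z)}{\lambda t}\Big).$$
By (6), the errors $e_t:=\mathbb E\|y_t-J_\lambda(z)\|^2\le4$ satisfy
$$e_{t+1}\le(1-2/t)\,e_t+25/(\lambda t)^2.$$
Induction gives $e_t\le25/(\lambda^2t)$. By Markov's inequality, $\lambda^{-2}\,\mathrm{poly}(n_k)$ queries per resolvent deliver all the values required in (5), to the required precision, with probability at least $0.9$. Since $\lambda\ge\epsilon^{5k}$, the total number of queries is at most
$$\epsilon^{-C(k+d/k)}(d/\epsilon)^C=\epsilon^{-O(\sqrt d+d/p)}.\qquad\square$$

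### B.2 Proof of Theorem 4.2

A noisy evaluator also works with exact queries, so Proposition A.1 applies. Choose $N$ as in Appendix A.5, and let $k_0:=\lfloor\sqrt{d/7}\rfloor$.

**Case $\lceil56p\rceil\le k_0$.** The parameters in (13) satisfy $m\ge k$, so $Q\ge(N/16)^{m/2}/18$. Here $m=\Omega(d/p)$ and $d/p=\Omega(\sqrt d)$, which proves the claim.

**Case $\lceil56p\rceil>k_0$.** Now $d/p=O(\sqrt d)$. Take $k=m=k_0$, and suppose that
$$Q<\min\big\{(N/16)^{k/2}/18,\ N^k/(3d)\big\}.\tag{14}$$
Then (7) holds, and we obtain $P,F,F',x,x'$ from Proposition A.1.

Let the oracle add independent noise that is uniform on $\mathbb B$. Two translates of this noise at distance $r\le1$ have total variation distance at most $1-(1-r)^d\le dr$. The runs on $(F',x')$ and $(F_P,x')$ can thus be coupled to agree except with probability $QdN^{-k}<1/3$.

The point $x'$ solves the variational inequality for $F_P$, so $E_{F_P}(x')=0$. Hence $E_{F'}(x')\le2\epsilon$, and
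$$N^{-55}\le E_F(x)\le(4k+2)N^{-56},$$
which is false. So (14) fails, and $Q\ge\epsilon^{-c\sqrt d}$ for $d\ge C$. $\square$

## C Additional Proofs

### C.1 Proof of Lemma A.1

We use two published results.

- **Isoperimetry** (Chandrasekaran et al., 2009). Let $\mu$ have a positive density $h$ on a convex body of diameter $D$, with $h^{-1/(d-1)}$ convex. Then every measurable partition $S_1,S_2,S_3$ of the body satisfies $\mu(S_3)\ge D^{-1}\mathrm{dist}(S_1,S_2)\min\{\mu(S_1),\mu(S_2)\}$.
- **Mixing** (Lovász and Simonovits, 1993). Suppose a lazy reversible chain has conductance $\Phi$, and its initial law is at most $M$ times the stationary law. After $t$ steps, its total variation distance to stationarity is at most $\sqrt M(1-\Phi^2/2)^t$.

**Sampling.** The first result applies to $h=f^{-d}$. Since $f^{-d}\le\psi^{-d}\le\kappa^df^{-d}$, the probability measure $\mu\propto\psi^{-d}$ satisfies the same inequality with $D=4\kappa^d$.

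Run the lazy Metropolis chain for $\mu$, with uniform proposals in a ball of radius $r=1/(10d\Lambda^2)$. The log-density is $d\Lambda^2$-Lipschitz, so proposals inside $\Omega$ are accepted with probability at least $e^{-1/10}$.

If $\|z-z'\|\le r/d$, both proposal balls contain the ball of radius $r(1-1/d)$ around $z$. That ball has at least a quarter of their volume, and a constant fraction of it lies in $\Omega$ because $r\le1/(10d)$. The two transition laws therefore overlap by an absolute constant $c_0$.

Given a set $S$, let $S_1\subseteq S$ and $S_2\subseteq\Omega\setminus S$ consist of the points that cross to the other side with probability less than $c_0/2$. Let $S_3$ be the rest of $\Omega$. Then $\mathrm{dist}(S_1,S_2)\ge r/d$, and by reversibility the flow out of $S$ is at least $c_0\mu(S_3)/4$. Either $S_3$ contains half the mass of one side, or isoperimetry gives
$$\mu(S_3)\ge\frac r{8d\kappa^d}\min\{\mu(S),1-\mu(S)\}.$$
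Thus $\Phi\ge c\,r/(d\kappa^d)$. The uniform starting law has $M\le\Lambda^{2d}$. A sample within total variation $\beta$ of $\mu$ therefore takes $\kappa^{2d}\,\mathrm{poly}(d,\Lambda,\log(1/\beta))$ steps.

**Integration.** Let $T=\lceil d\Lambda^2\rceil$ and $\psi_i=(1-i/T)+(i/T)\psi$ for $0\le i\le T$. Each $\psi_i$ satisfies the hypotheses of the lemma, and $(\psi_i/\psi_{i+1})^d\in[1/e,e]$. The mean of this ratio under the density proportional to $\psi_i^{-d}$ equals $\int\psi_{i+1}^{-d}\big/\int\psi_i^{-d}$.

By Hoeffding's inequality, polynomially many samples estimate each mean within a factor $1\pm\xi/(4T)$. The product of these estimates, multiplied by $\mathrm{vol}(\Omega)$, estimates the integral.

Finally, errors of size $\tau$ in the values of $\psi$ change each acceptance probability and each sampled ratio by $O(d\Lambda\tau)$. At the stated precision, the run can be coupled with the exact run except with probability $\zeta/2$, and its output changes by a factor of at most $1\pm\xi/4$. $\square$
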